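# How Fast Do Perturbations Grow under Multiple Gossip Steps? A Tight Stability Analysis of Decentralized Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD with multiple gossip steps (DSGD-MGS) is observed to become more stable as the number $Q$ of gossip steps grows. Yet in existing non-convex stability bounds, perturbations grow at a rate that depends on neither $Q$ nor the network. We determine the worst-case growth rate for single-pass training with a constant step size $\eta$.

1. *Growth rate.* For every positive semidefinite gossip matrix and every $Q$, the part of the rate caused by sampling is, up to universal constants, the top eigenvalue of an explicit matrix. On a transitive network it is $\Theta(\eta^2\kappa^2/N)$. Here $\kappa$ measures the sample-to-sample variation of curvature, $\beta$ is the smoothness of the population risk, and $N$ is the effective number of nodes reached in $1/(\eta\beta)$ iterations.
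2. *Gap to centralization.* For a common quadratic risk, a bounded $Q$ recovers the centralized rate on transient networks. This fails for general smooth risks, even convex ones. A three-dimensional torus with $m$ nodes needs $\Theta(m^{2/3})$ gossip steps instead of $O(1)$.

The same $N$ determines, up to constants, when the worst-case generalization error becomes large on a transitive network that has had time to mix.

## 1 Introduction

Repeating the gossip step is the simplest way to move decentralized training toward centralized training. Li et al. [1] analyze this method through $l_2$ on-average model stability. In their experiments, two runs on neighboring datasets stay much closer when $Q$ is larger. Their stability bound contains neither $Q$ nor the gossip matrix $W$, and gossip enters their generalization bound only through the optimization error.

Smoothness alone cannot explain the observation. A concave quadratic shared by all samples expands perturbations at the same rate under any amount of gossip. What communication can average is the *fluctuation* of curvature between samples. Centralized mini-batch SGD divides its variance by the number of nodes $m$. This leads to two questions.

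> **(1)** At what rate can a perturbation grow under DSGD-MGS, as a function of $Q$ and $W$?
>
> **(2)** How many gossip steps recover the centralized rate?

For Question 1, we prove upper and lower bounds that match up to constants (Theorem 1). Only the averaging completed within $1/(\eta\beta)$ iterations counts. Disagreement that lasts longer can be converted, even by a convex risk, into a displacement shared by the nodes. Further gossip cannot remove such a displacement.

For Question 2, a linear analysis gives a misleading answer. With a common quadratic risk, the perturbation is a directed polymer on the network, and a bounded $Q$ suffices when the gossip walk is transient (Theorem 2). For general smooth risks, the required $Q$ grows with $m$ even on expanders.

Our contributions are:

- A characterization of the worst-case growth rate for all $Q$, including irregular networks.
- A separation between quadratic and general risks, with the required number of gossip steps on standard topologies.
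- Matching bounds on the time at which the generalization error itself becomes large (Theorem 3).

## 2 Related Works

**Stability of D-SGD.** The stability analysis of SGD is due to Hardt et al. [2], and its on-average model version to Lei and Ying [3]. Decentralized bounds appear in [1, 4, 5, 6]. In the non-convex bounds of [1, 5, 6], the expansion factor per iteration is set by the smoothness of a single sample and ignores the network. Zhang et al. [7] give stability lower bounds for one machine. We are not aware of earlier matching bounds on how the expansion factor depends on gossip.

**Topology beyond the spectral gap.** The closest work is by Vogels, Hendrikx and Jaggi [8]. They introduce the effective number of neighbors, which depends on a time scale. They solve an isotropic quadratic model and prove convergence upper bounds for convex losses. Our $N$ and our weighted norm are taken from their work. What is new here is the time scale that governs worst-case stability, the lower bound, and the treatment of irregular networks. Convergence bounds with refined topology dependence also appear in [9].

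Theorem 2 serves as a benchmark. Its calculation is essentially that of [8] and of the classical second-moment analysis of directed polymers [10].

**Proof techniques.** Adding a cocoercivity inequality to a quadratic Lyapunov function is standard [11]. Piecewise quadratics turn additive noise into bias in lower bounds for local SGD [12]. Our cone construction is a scale-invariant relative that produces exponential growth. Theorem 3 also uses two ideas from stochastic convex optimization: indexing directions by possible datasets [13], and storing the sample in the iterate [14]. Koren et al. [15] showed that one-pass SGD can have a large generalization gap.

## 3 Background

### 3.1 Stability and Generalization across Nodes

Node $k\in[m]$ holds independent samples $Z_{1k},\dots,Z_{nk}\sim\mathcal D_k$. The risks are

$$R_k(\theta)=\mathbb E_{Z\sim\mathcal D_k}\ell(\theta;Z),\qquad R=\frac1m\sum_kR_k,\qquad R_S(\theta)=\frac1{mn}\sum_{i,k}\ell(\theta;Z_{ik}).$$

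For final models $\theta_k^{(T)}$, the generalization error is

$$\epsilon_{\rm gen}=\frac1m\sum_k\Big|\mathbb E\big[R(\theta_k^{(T)})-R_S(\theta_k^{(T)})\big]\Big|.$$

Let $\theta_k^{(T)}(i,j)$ be the output when $Z_{ij}$ is replaced by an independent copy. Put

$$\mathrm{stab}_{ij}=\frac1m\sum_k\mathbb E\|\theta_k^{(T)}-\theta_k^{(T)}(i,j)\|^2 .$$

Its mean over $(i,j)$ is the squared $l_2$ on-average model stability of [1, 3], averaged over nodes.

### 3.2 Single-Pass DSGD-MGS

Stack the local models as the rows of $\Theta\in\mathbb R^{m\times d}$, and let $P=W^Q$. All nodes start from the same point. For $t=1,\dots,T=n$,

$$\theta_k^{(t)}=\sum_lP_{kl}\Big(\theta_l^{(t-1)}-\eta\nabla\ell(\theta_l^{(t-1)};Z_{tl})\Big).\tag{3.1}$$

When $P=\mathbf 1\mathbf 1^\top/m$, this is centralized mini-batch SGD with one sample from each node.

Matrices of models carry the Frobenius norm, and $\|\Delta\|_A^2=\operatorname{tr}(\Delta^\top A\Delta)$. We write $P^r_{kl}$ for $(P^r)_{kl}$.

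## 4 Stability and Generalization Analysis

All proofs are in the Appendix.

### 4.1 Definitions and Assumptions

**Definition 1 (Gossip matrix).** The matrix $W$ is symmetric, doubly stochastic and positive semidefinite, with spectral gap $\delta>0$. It is *transitive* if the node permutations preserving it act transitively on $[m]$.

Semidefiniteness can be arranged by replacing $W$ with $(I+W)/2$.

**Assumption 1 (Population curvature).** Each $R_k+\frac\nu2\|\cdot\|^2$ is convex and $\beta$-smooth.

**Assumption 2 (Curvature noise).** For each $z$ in the support of $\mathcal D_k$, the function $\ell(\cdot;z)-R_k$ is $\kappa$-smooth.

**Assumption 3 (Step size).** We have $\eta,\beta,\kappa>0$ and $\omega:=1+\eta\nu>0$. The numbers

$$s=\eta\beta/\omega,\qquad \varepsilon=\eta\kappa/\omega$$

satisfy $s\le1/2$ and $\varepsilon^2\le s/12$.

**Remark 1.** Every smooth loss satisfies Assumptions 1 and 2 for some parameters. A positive $\nu$ allows a non-convex risk, and the sample losses may be non-convex even when $\nu\le0$. No bound on gradients or heterogeneity is assumed. Assumption 3 holds for all small $\eta$.

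After a replaced sample has been used, the two runs see the same data from different states. This motivates the next definition.

**Definition 2 (Excess growth rate).** Run (3.1) on the same samples from two distinct configurations $\Theta^{(0)}$ and $\tilde\Theta^{(0)}$, whose rows need not agree. Let

$$A_T=\sup\frac{\mathbb E\|\Theta^{(T)}-\tilde\Theta^{(T)}\|^2}{\|\Theta^{(0)}-\tilde\Theta^{(0)}\|^2}.$$

The supremum is over configurations, dimensions, losses and distributions satisfying Assumptions 1 and 2. Define $\Lambda$ by

$$\limsup_{T\to\infty}A_T^{1/T}=\omega^2(1+\Lambda).$$

The factor $\omega^2$ is already present for gradient descent on the population risk, so $\Lambda$ is the part caused by sampling. For centralized mini-batch SGD, $\Lambda=\varepsilon^2/m$ (Appendix C).

**Definition 3 (Effective neighborhood).** Let

$$K=s\sum_{r\ge1}(1-s)^{r-1}P^{2r},\qquad N_k=\frac1{K_{kk}}\in[1,m],\qquad D=\operatorname{diag}\Big(\frac1{N_1},\dots,\frac1{N_m}\Big).$$

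For $x\ge0$, put

$$\lambda(x)=\lambda_{\max}(P+xD)-1 .$$

If $W$ is transitive, all $N_k$ equal a common value $N$, and $\lambda(x)=x/N$.

### 4.2 Growth Rate and Generalization Error of DSGD-MGS

The upper bound follows from a one-step estimate in the norm defined by

$$M=sI+(1-s)K,\qquad sI\preceq M\preceq I.$$

**Lemma 1.** Under Assumptions 1–3, let $\Delta^{(t)}$ be the difference between two runs that use the same fresh samples at step $t$. Conditionally on the past,

$$\mathbb E\|\Delta^{(t)}\|_M^2\le\omega^2\Big(1+\tfrac16\lambda(12\varepsilon^2)\Big)\|\Delta^{(t-1)}\|_M^2 .$$

If also $\|\nabla\ell(\theta;z)-\nabla R_k(\theta)\|\le\sigma$ for all $\theta$, $k$ and $z\in\operatorname{supp}\mathcal D_k$, then

$$\mathrm{stab}_{ij}\le\frac{4\eta^2\sigma^2}{s\,mN_j}\Big[\omega^2\Big(1+\tfrac16\lambda(12\varepsilon^2)\Big)\Big]^{T-i}.\tag{4.1}$$

Our main result is that this growth rate is attained, up to constants, on every network.

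**Theorem 1 (Growth rate of DSGD-MGS).** Under Assumptions 1–3, for every gossip matrix $W$ and every $Q\ge1$,

$$4\,\lambda\!\left(\frac{\varepsilon^2}{576}\right)\ \le\ \Lambda\ \le\ \frac16\,\lambda(12\varepsilon^2).$$

In particular, if $W$ is transitive,

$$\frac{\varepsilon^2}{144N}\le\Lambda\le\frac{2\varepsilon^2}{N},$$

and the lower bound holds with the same data distribution at every node.

**Remark 2 (Mechanism).** In the hard instance with $\nu=0$, the population risk is a multiple of the squared distance to a narrow convex cone. Curvature noise scatters the local models around the axis, in proportion to their distance from the apex. A model that leaves the cone is pushed back along the normal to its wall, and this normal has a small component pointing away from the apex. Gossip cancels the scattered components but preserves that common component. The noise then grows, and the process repeats. With high probability the growth is deterministic, so it is not an effect of rare events.

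**Remark 3 (Irregular networks).** Let $\mu_U$ be the smallest eigenvalue of the principal submatrix of $I-P$ on a set $U$ of nodes. The Rayleigh principle gives

$$\lambda(x)\ge x\min_{k\in U}N_k^{-1}-\mu_U.$$

A sufficiently isolated region with poor internal averaging therefore sets a floor on $\Lambda$, however well connected the remaining nodes are.

We next compare Theorem 1 with the linear theory.

**Theorem 2 (Quadratic risks).** Let $W$ be transitive. Restrict Definition 2 either to instances where all $R_k$ have the same constant Hessian, or to arbitrary instances in dimension one. In both cases, the excess growth rate is the unique $\Lambda_{\rm quad}>0$ satisfying

$$\varepsilon^2\sum_{r\ge1}\frac{W^{2Qr}_{11}}{(1+\Lambda_{\rm quad})^r}=1.\tag{4.2}$$

**Remark 4 (Two time scales).** Multiplying (4.2) by $\Lambda_{\rm quad}$ expresses it as $\varepsilon^2$ times an average of return probabilities over about $1/\Lambda_{\rm quad}$ iterations. In Theorem 1, the same average is taken over only $1/s$ iterations. The quadratic model thus credits gossip with averaging that arrives too late for a general risk.

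Instability need not cause a generalization gap. In the worst case it does, on exactly the time scale suggested by Theorem 1.

**Theorem 3 (Generalization error of DSGD-MGS).** Let $W$ be transitive, $\nu=0$, $\kappa=\beta$ and $s=\eta\beta\le1/12$. Consider instances satisfying Assumptions 1 and 2 and the noise bound $\sigma$ of Lemma 1. Put

$$T_\star=\frac N{s^2}\log\frac ms .$$

There are universal constants $c_0,C_0>0$ such that:

**(a)** If $T\le T_\star/4$, every instance satisfies

$$\epsilon_{\rm gen}\le\frac{2\sigma^2}\beta\Big(\frac sm\Big)^{1/4}.$$

**(b)** If $T\ge C_0\big(T_\star+\frac{\log 2m}{\delta Q}\big)$, some instance with a nonnegative loss and identically distributed data satisfies

$$\epsilon_{\rm gen}\ge c_0\,\frac{\sigma^2}\beta.$$

**Remark 5 (Gap to centralization).** Suppose $\delta Q\ge s^2/N$. Then the worst-case generalization error becomes large after $\Theta(T_\star)$ iterations. Centralized SGD has $N=m$, so its safe training time is longer by a factor $\Theta(m/N)$. Between these two times, centralized SGD generalizes on every instance of the class and DSGD-MGS does not. The ratio $m/N$ decreases to $1$ as $Q\to\infty$.

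## 5 Standard Topologies

In place of experiments, we evaluate the formulas. The lazy walk on a $p$-dimensional torus with equal sides has the standard return estimate

$$W^t_{11}\asymp_p \frac1m+t^{-p/2},\qquad t\ge1.$$

On a lazy expander, with $W_{11}\ge1/2$ and $\delta$ bounded below,

$$\max\{1/m,2^{-t}\}\le W^t_{11}\le 1/m+(1-\delta)^t.$$

For $0<a\le1/2$, the sum $\sum_r(1-a)^{r}r^{-p/2}$ has order $a^{-1/2}$ when $p=1$, order $\log(1/a)$ when $p=2$, and order $1$ when $p\ge3$. Substituting into Definition 3 and (4.2) gives the table.

The last two columns give the order of $Q$ that is necessary and sufficient for the centralized rate $O(1/m)$, with $s,\varepsilon$ fixed and $m\to\infty$.

| Network | Order of $N$ | $Q$ for a common quadratic risk | $Q$ for general risks |
|---|---|---|---|
| Ring | $\min\{m,\sqrt{Q/s}\}$ | $m$ | $m^2$ |
| Torus, $p=2$ | $\min\{m,\ Q/(s\log\frac1s)\}$ | $\log m$ | $m$ |
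| Torus, $p\ge3$ | $\min\{m,\ Q^{p/2}/s\}$ | $1$ | $m^{2/p}$ |
| Expander | $\min\{m,\ e^{\Theta(Q)}/s\}$ | $1$ | $\log m$ |

On expanders, the stability benefit of gossip is exponential in $Q$. On rings and tori it is polynomial, all the way until the centralized rate is reached up to a constant factor.

## 6 Conclusion

Gossip improves stability by averaging curvature noise, and in the worst case it has about $1/(\eta\beta)$ iterations to do so. This time scale determines the growth rate on every network. On transitive networks that mix in time, it also determines when the generalization error becomes large. Quadratic models can underestimate the required communication by a polynomial factor in the network size.

**Limitation.** We treat one pass with a constant step size. Reusing samples, as in [1], breaks the independence used in Lemma 1. The lower bounds use dimension polynomial in $mT$ for Theorem 1 and exponential for Theorem 3. Dimension one is excluded by Theorem 2, but we do not know whether some fixed dimension suffices. Theorem 3 concerns the gap between population and empirical risk and gives no lower bound on excess risk.

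# Appendix

Throughout, $\gamma=1-s$ and $q_k=K_{kk}=1/N_k$.

## A Proof of Lemma 1 and the Upper Bound in Theorem 1

Summing the series gives $K=sP^2(I-\gamma P^2)^{-1}$ and $M=s(I-\gamma P^2)^{-1}$. These matrices commute with $P$, and

$$0\preceq K\preceq M\preceq I,\qquad PMP=K,\qquad M-K=s(I-K),\qquad K(I-P^2)=sP^2(I-K).\tag{A.1}$$

Write $\Delta=\Delta^{(t-1)}$, with rows $\Delta_k=\theta_k-\tilde\theta_k$. Let $f_k=R_k+\frac\nu2\|\cdot\|^2$ and

$$g_k=\frac\eta\omega\big(\nabla f_k(\theta_k)-\nabla f_k(\tilde\theta_k)\big).$$

Then

$$\Delta^{(t)}=\omega P(\Delta-g+\Xi).\tag{A.2}$$

Given the past, the rows $\Xi_k$ are independent and centered, and $\|\Xi_k\|\le\varepsilon\|\Delta_k\|$ by Assumption 2. Cross terms between nodes vanish in expectation, so

$$\omega^{-2}\,\mathbb E\|\Delta^{(t)}\|_M^2\le\|\Delta-g\|_K^2+\varepsilon^2\|\Delta\|_D^2.\tag{A.3}$$

**Step 1: The drift.** The gradient of a convex $\beta$-smooth function is $1/\beta$-cocoercive. Hence $\langle g,\Delta\rangle\ge\|g\|^2/s$, and

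$$\begin{aligned}
\|\Delta-g\|_K^2&=\|\Delta\|_K^2+2\langle g,(I-K)\Delta\rangle-2\langle g,\Delta\rangle+\|g\|_K^2\\
&\le\|\Delta\|_K^2+2\|g\|\,\|(I-K)\Delta\|-\Big(\frac2s-1\Big)\|g\|^2\\
&\le\|\Delta\|_K^2+\frac s{2-s}\|(I-K)\Delta\|^2\\
&\le\|\Delta\|_M^2-\frac s3\|\Delta\|_{I-K}^2 .
\end{aligned}\tag{A.4}$$

The last line uses $s\le1/2$, the inequality $(I-K)^2\preceq I-K$, and (A.1).

**Step 2: The noise.** Let $\bar\lambda=\lambda(12\varepsilon^2)\ge0$. Since $0\preceq P\preceq I$,

$$12\varepsilon^2D\preceq\bar\lambda I+(I-P)\preceq\bar\lambda I+(I-P^2).$$

By (A.1), $K^2\preceq M$ and $K^2(I-P^2)\preceq s(I-K)$. Splitting $\Delta=K\Delta+(I-K)\Delta$ and using $D\preceq I$ gives

$$\begin{aligned}
\varepsilon^2\|\Delta\|_D^2&\le2\varepsilon^2\|K\Delta\|_D^2+2\varepsilon^2\|\Delta\|_{I-K}^2\\
&\le\frac{\bar\lambda}6\|\Delta\|_M^2+\Big(\frac s6+2\varepsilon^2\Big)\|\Delta\|_{I-K}^2 .
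\end{aligned}\tag{A.5}$$

**Step 3: Combining the estimates.** Since $2\varepsilon^2\le s/6$, the negative term in (A.4) absorbs the last term in (A.5). This proves the one-step bound. Iterating it gives

$$A_T\le s^{-1}\big[\omega^2(1+\bar\lambda/6)\big]^T,$$

which is the upper bound in Theorem 1.

If $Z_{ij}$ is replaced, the runs agree before step $i$. After that step, $\Delta^{(i)}=Pe_jw^\top$ with $\|w\|\le2\eta\sigma$. Thus $\|\Delta^{(i)}\|_M^2\le4\eta^2\sigma^2K_{jj}$. Applying the one-step bound $T-i$ times and using $M\succeq sI$ proves (4.1). ∎

## B Proof of the Lower Bound in Theorem 1

### B.1 The Instance

A sample at node $k$ is $z=(k,\iota,\xi)$, where the index $\iota\in[L]$ and the sign $\xi\in\{\pm1\}$ are independent and uniform. Write $\theta=(u,v)\in\mathbb R\times\mathbb R^L$, and define the convex cone

$$\mathcal C_k=\{(u,v):\|v\|\le a_ku\},\qquad a_k=\frac\varepsilon6\sqrt{\frac{q_k}s}\le1.$$

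Let

$$\ell(\theta;z)=\frac\beta4\operatorname{dist}(\theta,\mathcal C_k)^2-\frac\nu2\|\theta\|^2-\kappa\,\xi\,u\,v_\iota .$$

The first term is convex and $\beta/2$-smooth. The last is centered and $\kappa$-smooth. Assumptions 1 and 2 therefore hold. If $W$ is transitive, all $a_k$ agree and the node label can be dropped.

The all-zero configuration is fixed. We compare it with the run started from $(u_k,v_k)=(1,0)$ at every node. The gradient is positively homogeneous, so we may divide the state at time $t$ by $\omega^t$. Denote the result by $(u_k(t),v_k(t))$.

Take $L\ge(mT)^2$. The $mT$ sampled indices are distinct with probability at least $1-(mT)^2/(2L)\ge1/2$. On this event, a coordinate $v_\iota$ is zero at every node until $\iota$ is drawn.

For $u\ge0$, the distance to $\mathcal C_k$ equals $(\|v\|-a_ku)_+/\sqrt{1+a_k^2}$. The local step before gossip is therefore

$$u\mapsto u+\frac{s\,a_k}{2(1+a_k^2)}(\|v\|-a_ku)_+,\qquad v\mapsto(1-h)v+\varepsilon u\,\xi e_\iota.\tag{B.1}$$

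Here $h\in[0,s/2]$ depends only on $k$, $u$ and $\|v\|$.

The sampled vectors $\xi e_\iota$ are orthonormal. By induction, $u(t)\ge\mathbf 1$, and each $v_k(t)$ is a nonnegative combination of these vectors. Both $u(t)$ and the coefficients are deterministic, and they do not depend on $L$ or $T$.

### B.2 A Linear Lower Recursion

Put

$$B^{(r)}_{kl}=s\gamma^{r-1}(P^r_{kl})^2,\qquad \mu=\varepsilon^2/24.$$

Each $B^{(r)}$ is symmetric, and $\sum_{r,l}B^{(r)}_{kl}=q_k$.

**Lemma 2.** Coordinatewise,

$$u(t+1)\ge P\Big[\Big(I-\frac\mu6D\Big)u(t)+\mu\sum_{r=1}^tB^{(r)}u(t-r)\Big].\tag{B.2}$$

*Proof.* Consider the vector drawn by node $l$ at step $t-r+1$. Its coefficient in $v_k(t)$ is at least $\varepsilon(1-s/2)^{r-1}P^r_{kl}u_l(t-r)$. Orthonormality, $(1-s/2)^2\ge\gamma$ and Cauchy–Schwarz give

$$\|v_k(t)\|^2\ge\frac{\varepsilon^2}s\sum_{r\le t}\sum_lB^{(r)}_{kl}u_l(t-r)^2\ge\frac{\varepsilon^2}{s\,q_k}\Big(\sum_{r\le t}\big(B^{(r)}u(t-r)\big)_k\Big)^2 .$$

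By (B.1), the local increment of $u_k$ is at least $\frac s4\big(a_k\|v_k(t)\|-a_k^2u_k(t)\big)$. Substituting the last display and the value of $a_k$ proves (B.2). ∎

### B.3 The Growth Rate of the Recursion

Fix $\zeta\in[\gamma,1]$, and define

$$B=\sum_{r\ge1}\zeta^rB^{(r)},\qquad G=I-\frac\mu6D+\mu B.$$

The matrix $G$ is symmetric with nonnegative entries. We bound the spectral radius of $PG$ from below.

**Step 1: Bounding $B$.** The sequences $\zeta^r$ and $P^{2r}_{kk}$ are nonincreasing in $r$. Apply Chebyshev's sum inequality with the probability weights $s\gamma^{r-1}$:

$$\sum_lB_{kl}=\sum_rs\gamma^{r-1}\zeta^rP^{2r}_{kk}\ge q_k\frac{s\zeta}{1-\gamma\zeta}\ge q_k\frac\gamma{1+\gamma}\ge\frac{q_k}3 .$$

Also $(P^r_{kl})^2\le P^r_{kl}$ and $I-P^r\preceq r(I-P)$. For every $f\in\mathbb R^m$, it follows that

$$\frac12\sum_{k,l}B_{kl}(f_k-f_l)^2\le\sum_rs\gamma^{r-1}\langle f,(I-P^r)f\rangle\le\frac1s\langle f,(I-P)f\rangle .$$

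The left side equals $\sum_kf_k^2\sum_lB_{kl}-\langle f,Bf\rangle$. Hence

$$B\succeq\frac13D-\frac1s(I-P).$$

**Step 2: Bounding $G^{-1}$.** Step 1 gives $G\succeq I+X-Y$, where

$$X=\frac\mu6D,\qquad Y=\frac\mu s(I-P).$$

Both are positive semidefinite with operator norm at most $1/288$. In particular, $G$ is positive definite.

Use $(1+y)^{-1}\le1-y+2y^2$ for $y\ge-1/2$, together with $(X-Y)^2\preceq2X^2+2Y^2$. This yields

$$G^{-1}\preceq I-X+Y+4X^2+4Y^2\preceq I-\frac\mu{12}D+(I-P).$$

**Step 3: A test vector.** Let $\lambda_0=\lambda(\mu/24)=\lambda(\varepsilon^2/576)>0$. Choose a unit top eigenvector $f$ of $P+\frac\mu{24}D$, and put $E=\langle f,(I-P)f\rangle$. Then $\frac\mu{24}\langle f,Df\rangle=\lambda_0+E$, so Step 2 gives

$$0<\langle f,G^{-1}f\rangle\le1-E-2\lambda_0.$$

The matrix $PG$ is similar to $G^{1/2}PG^{1/2}$. Its spectral radius is therefore at least

$$\frac{\langle f,Pf\rangle}{\langle f,G^{-1}f\rangle}\ge\frac{1-E}{1-E-2\lambda_0}\ge1+2\lambda_0.\tag{B.3}$$

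**Step 4: Conclusion.** Take any $\zeta\in(1/(1+2\lambda_0),1]$. Since $2\lambda_0\le s$, this lies in $[\gamma,1]$.

Suppose $U=\sum_t\zeta^tu(t)$ were finite. Summing (B.2) gives $U\ge\zeta PGU$. As $U$ is strictly positive and $PG$ is nonnegative, the spectral radius of $PG$ would be at most $1/\zeta$. This contradicts (B.3).

Thus $\limsup_t\|u(t)\|^{1/t}\ge1+2\lambda_0$. Since

$$A_T\ge\frac{\omega^{2T}\|u(T)\|^2}{2m},$$

we obtain $1+\Lambda\ge(1+2\lambda_0)^2\ge1+4\lambda_0$. ∎

## C Proof of Theorem 2

Let $y_t=\omega^{-2t}\mathbb E\|\Delta^{(t)}\|^2$. We first show in both cases that

$$y_t\le y_0+\varepsilon^2\sum_{r=1}^tP^{2r}_{11}\,y_{t-r}.\tag{C.1}$$

**Common Hessian.** In (A.2), $\Delta-g=\Delta H$ for a fixed $d\times d$ matrix $H$ of operator norm at most one. Hence

$$\Delta^{(t)}=\omega^tP^t\Delta^{(0)}H^t+\sum_{r=1}^t\omega^rP^r\,\Xi^{(t-r+1)}H^{r-1}.$$

The noise terms are centered and uncorrelated across times and nodes. Taking second moments and using $P^{2r}_{kk}=P^{2r}_{11}$ gives (C.1).

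**Dimension one.** The local step multiplies $\Delta_k$ by $\omega c_k$, where $c_k\ge1-s-\varepsilon\ge0$. Given the past, the $c_k$ are independent, with $\mathbb Ec_k\le1$ and $\mathbb Ec_k^2\le1+\varepsilon^2$.

Let $C_t(k,l)=\omega^{-2t}\mathbb E|\Delta_k^{(t)}\Delta_l^{(t)}|$. Entrywise,

$$C_t\le P\big(C_{t-1}+\varepsilon^2\operatorname{diag}C_{t-1}\big)P .$$

Iterating and taking traces gives (C.1).

**Equality.** The scalar loss $\ell(\theta;\xi)=(\kappa\xi-\nu)\theta^2/2$, with a uniform sign $\xi$, belongs to both classes. Starting from $\Delta^{(0)}=\mathbf 1$, it attains equality in (C.1). The generating function of the resulting sequence is

$$\frac{y_0}{(1-\zeta)\big(1-\varepsilon^2\sum_rP^{2r}_{11}\zeta^r\big)}.$$

Since $1/m\le P^{2r}_{11}\le1$, the second factor of the denominator has a unique zero in $(0,1)$. That zero is the radius of convergence, which proves (4.2). ∎

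In the centralized case, the nodes agree after one step. From then on, (A.2) gives $y_t\le(1+\varepsilon^2/m)y_{t-1}$ for every instance. The scalar loss above attains equality, so $\Lambda=\varepsilon^2/m$.

## D Proof of Theorem 3

### D.1 Part (a)

The function $F_{ij}=\ell(\cdot;Z_{ij})-R_j$ is $\sigma$-Lipschitz. By independence, $\mathbb EF_{ij}(\theta_k^{(T)}(i,j))=0$. Cauchy–Schwarz and (4.1) therefore give

$$\epsilon_{\rm gen}\le\frac\sigma{mn}\sum_{i,j}\sqrt{\mathrm{stab}_{ij}}\le\frac{2\sigma^2}\beta\sqrt{\frac s{mN}}\ e^{s^2T/N}.$$

For $T\le T_\star/4$, the exponential is at most $(m/s)^{1/4}$. ∎

### D.2 Part (b)

Rescale the parameter by $\sigma/\beta$ and the loss by $\sigma^2/\beta$. We may then assume $\beta=\sigma=1$ and $\eta=s$.

The instance records the first third of the data at a tiny scale. It then activates the cone labeled by that record, and the instability of Appendix B amplifies the label.

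**Step 1: Coordinates and auxiliary functions.** Samples are uniform pairs $(\iota,\xi)\in[L]\times\{\pm1\}$. The parameter, initialized at zero, consists of:

- a clock $\tau\in\mathbb R$;
- a record $y\in\mathbb R^L$;
- a block $(u_V,v_V)\in\mathbb R\times\mathbb R^L$ for each pattern $V\in\{-1,0,1\}^L$.

Write $u=(u_V)_V$ and $v_{\cdot\iota}=(v_{V,\iota})_V$. Let $\Pi_\iota^\pm$ project onto the coordinates $V$ with $V_\iota=\pm1$.

Fix a smooth nondecreasing function $\phi$ on $[0,\infty)$ that is the identity on $[0,1]$ and constant on $[2,\infty)$. In any dimension, put $\pi(w)=\phi(\|w\|)w/\|w\|$, with $\pi(0)=0$. This map and its first two derivatives have dimension-free bounds. Also fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$.

For a small universal $c\in(0,1]$, set

$$T_0=\lfloor T/3\rfloor,\qquad \alpha=s/T,\qquad \varrho=\frac{cs\alpha^2}{2m},\qquad \chi_t(\tau)=\chi(\tau/\alpha-t+1).$$

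Define the closed convex sets

$$\mathcal A_V=\{y:\ V_\iota y_\iota\ge\varrho\text{ if }V_\iota\ne0,\quad y_\iota=0\text{ if }V_\iota=0\}.$$

Distinct sets are at distance at least $\varrho$. The functions

$$\psi_V(y)=\chi\big(\operatorname{dist}(y,\mathcal A_V)^2/\varrho^2\big)$$

therefore have disjoint supports. The squared distance to a convex set is $2$-smooth, so $\nabla\psi_V$ has norm $O(1/\varrho)$ and Lipschitz constant $O(1/\varrho^2)$.

**Step 2: The loss.** Define

$$\begin{aligned}
F_\iota(\theta)={}&c\alpha^2\chi_{T_0}(\tau)\,\pi(y_\iota)&&\text{(record)}\\
&+c\varrho^2(\chi_{2T_0}-\chi_{2T_0-1})(\tau)\sum_V\psi_V(y)\,\pi(v_{V,\iota})&&\text{(activate)}\\
&+c\,\langle\pi(u),\pi(v_{\cdot\iota})\rangle&&\text{(amplify)}\\
&+c\,\big(\|\pi(\Pi_\iota^+u)\|^2-\|\pi(\Pi_\iota^-u)\|^2\big)&&\text{(read)}.
\end{aligned}$$

We have $\varrho\le\alpha\le1$, and the $\psi_V$ have disjoint supports. The value, gradient and smoothness constant of $F_\iota$ are thus all $O(c)$. Fix $c$ so that each is at most $1$.

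Let $\mathcal C$ be the cone of Appendix B with $\varepsilon$ replaced by $cs$. Its aperture is $a=\frac c6\sqrt{s/N}$. Let $\mathrm{Hub}(w)$ equal $w^2/2$ for $|w|\le1$ and $|w|-1/2$ otherwise. Set

$$R(\theta)=1+\frac1T\mathrm{Hub}(\tau-2)+\frac14\sum_V\operatorname{dist}\big((u_V,v_V),\mathcal C\big)^2,$$

$$\ell(\theta;(\iota,\xi))=R(\theta)-\xi F_\iota(\theta).$$

The population risk is $R$, which is convex and $1$-smooth. The loss is nonnegative, and $\ell-R$ is $1$-Lipschitz and $1$-smooth. Until the last step, we work on the event that all $mT$ sampled indices are distinct.

**Step 3: Recording and activation.** Every $\chi_t$ has zero derivative at integer multiples of $\alpha$. By induction, all clocks equal $t\alpha\le1$ after step $t$. The recording term is consequently active exactly at steps $1,\dots,T_0$, and the activation term only at step $2T_0$. Before that step, all cone blocks remain zero.

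Suppose node $j$ draws $(\iota,\xi)$ at a step $t\le T_0$. Just before step $2T_0$, node $k$ has

$$\xi y_\iota=cs\alpha^2P^{2T_0-t}_{kj}\ge cs\alpha^2\Big(\frac1m-e^{-\delta QT_0}\Big)\ge\varrho,$$

provided $C_0$ is large enough. All other record coordinates are zero. Thus every node's record lies in the same set $\mathcal A_{V^*}$, where $V^*$ lists the indices and signs drawn in the first $T_0$ steps.

At step $2T_0$, each node adds $cs\varrho^2\xi e_\iota$ to $v_{V^*}$. After gossip, $\|v_{V^*}\|\ge cs\varrho^2/\sqrt m$ at every node. One step later, (B.1) gives

$$u_{V^*}\ge\frac{sa}4\cdot\frac{cs\varrho^2}{\sqrt m}\ge\Big(\frac s{mT}\Big)^{C_1}\tag{D.1}$$

for a universal $C_1$.

**Step 4: Amplification.** Every later sample has $V^*_\iota=0$, and $v_{\cdot\iota}=0$ when it is drawn. The reading term then has zero gradient. The amplification term only adds $cs\,\phi(u_{V^*})\,\xi e_\iota$ to $v_{V^*}$. All other blocks stay zero.

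By transitivity, $u_{V^*}$ has a common value $w_t$ at all nodes after step $t$. This value is nondecreasing. While it is at most $1$, the block follows (B.1) with $\varepsilon=cs$. The activation vectors are orthogonal to the later noise and can only increase $\|v_{V^*}\|$. The proof of Lemma 2 therefore gives

$$w_{t+1}\ge w_t+\frac{c^2s^2}{24}\Big(\sum_{r=1}^tb_rw_{t-r}-\frac{w_t}{6N}\Big),\qquad b_r=s\gamma^{r-1}P^{2r}_{11}.$$

Let $r_0=\lceil1/s\rceil$. Since $P^{2r}_{11}$ is nonincreasing,

$$\sum_{r\le r_0}b_r\ge\frac{1-\gamma^{r_0}}N\ge\frac1{2N}.$$

Fix $t_1>2T_0$. Whenever $t\ge t_1+r_0$ and $w_t\le\min\{1,2w_{t_1}\}$, we get

$$w_{t+1}-w_t\ge\frac{c^2s^2}{144N}\,w_{t_1}.$$

Hence $w_t$ doubles or reaches $1$ within $O(N/s^2)$ steps. By (D.1), it reaches $1$ within

$$O\Big(\frac N{s^2}\log\frac{mT}s\Big)$$

further steps. Because $N/s^2\le(m/s)^2$ and $T\ge C_0T_\star$, this is less than $T/4$ when $C_0$ is large enough. Thus $w_T\ge1$.

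**Step 5: The generalization gap.** At any node's final model, $R-R_S$ is the average of $\xi F_\iota$ over the training samples. The four terms contribute as follows.

- The recording and activation terms vanish, since their gates are closed.
- The amplification term is nonnegative, since $\xi v_{V^*,\iota}\ge0$.
- The reading term equals $c\,\phi(w_T)^2\ge c$ on each recorded sample, and zero on the others.

Therefore $R-R_S\ge cT_0/T\ge c/4$ whenever the sampled indices are distinct. On the complementary event, $|R-R_S|\le1$. Choosing $L$ so that this event has probability at most $c/16$ gives $\epsilon_{\rm gen}\ge c/8$. Undoing the rescaling proves part (b). ∎
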